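# A Sharp Depth Threshold for the Universal Property of Deep Koopman-layered Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep Koopman-layered model replaces the Koopman operator of a switching system on the torus by a product of exponentials of Toeplitz-structured matrices, acting on the frequencies up to $N$. We determine the depth at which this product ceases to describe the vector fields that parametrize it. For real fields of fixed bandwidth and Lipschitz constant at most one, the threshold is $2\log N$ layers in every dimension. Up to $2\log N-2\log\log N-O(1)$ layers, each fixed matrix entry of the model is asymptotically that of the true Koopman operator. With $2\log N+O(1)$ layers, the model approximates any real linear operator that fixes constants, while the flow of the same fields approximates any independently chosen diffeomorphism isotopic to the identity. This gives the optimal number of layers to leading order, and the range of depths in which fitting the data identifies the flow. We also show that unitary layers, which come from divergence-free fields, become universal among real isometries fixing constants at depth of order $\log N$.

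## 1 Introduction

Koopman operators describe nonlinear dynamics by linear operators on functions. In computations they are compressed to a finite dictionary (Williams et al., 2015). For nonautonomous systems, Hashimoto and Iwata (2024) proposed the deep Koopman-layered model. Each layer is the exponential of a Koopman generator compressed to Fourier functions, and its learnable parameters are the Fourier coefficients of a vector field.

They proved that the model can transform a fixed observable into an arbitrary target. Their proof rests on the Toeplitz factorization of Ye and Lim (2016), and it uses complex coefficients and a number of Toeplitz factors that grows with the dictionary. Their experiments use a single narrow-band factor, and they leave the optimal number of layers as future work. Behind that question lies a conflict between two uses of the model. The layers are read as estimates of Koopman operators, but exact Koopman operators are not universal, because $v\circ g$ takes no values other than those of $v$. For real vector fields, universality must therefore come from the truncation. One needs to know whether this happens, at which depth, and what the learned fields mean afterwards.

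Existing results do not answer these questions. Convergence at a fixed horizon is known for Fourier methods (Pasciak, 1980) and for Koopman approximations (Korda and Mezić, 2018), and Hauser and Hölz (2025) bound from below the dictionary size needed for a given horizon. Goodman et al. (1994) analyzed the instability that aliasing causes at the edge of the computed spectrum. Control theory gives approximation theorems for exact flows (Agrachev and Sarychev, 2022; Cheng et al., 2026), which remain composition operators. Brackets of discretized vector fields are known to leave the space of discretized fields (Pavlov et al., 2011), but this gives no bound on depth. The closest analogue of our time scale is twice the Ehrenfest time for quantized torus maps (Bonechi and De Bièvre, 2000).

In this paper, we show that the model passes from faithful to universal within $O(\log\log N)$ layers of the depth $2\log N$. We prove the following.

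- Below the threshold, the model follows the Koopman operator of its own vector fields, uniformly over all switching sequences. A model that fits the data has then learned the correct flow.
- Above the threshold, the model with one real narrow-band Toeplitz factor is universal for operators. Moreover, its operator and the flow of its fields can be prescribed independently.
- With divergence-free fields of unrestricted bandwidth, a logarithmic number of layers is necessary and sufficient for universality among isometries, although every layer is unitary.

## 2 Preliminary

**Notations.** We equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the normalized Lebesgue measure and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\mathbb T^d)$. Let $q_n(x)=e^{\mathrm i n\cdot x}$. For an integer $N\ge0$, let $V_N=\operatorname{Span}\{q_n:|n|_\infty\le N\}$, and let $P_N$ be the orthogonal projection onto $V_N$. An operator is *real* if it maps real functions to real functions. The group of diffeomorphisms isotopic to the identity, with the $C^\infty$ topology, is $\operatorname{Diff}_0(\mathbb T^d)$. On $\mathbb R$ we use $\hat h(\xi)=\frac1{2\pi}\int h(y)e^{-\mathrm i\xi y}dy$, with inverse $G\mapsto\check G$, and we put $\sigma(D)h=(\sigma\hat h)^\vee$. Constants $C$ may change from line to line.

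**Koopman generator and operator.** For a diffeomorphism $\varphi$, let $K_\varphi u=u\circ\varphi$. A smooth real vector field $f$ has the generator $L_f=f\cdot\nabla$, and $e^{L_f}=K_g$ for its time-one map $g$. We put $\operatorname{Lip}(f)=\sup_x\|Df(x)\|$, with the Euclidean operator norm. Let $\mathcal F_M$ be the space of real vector fields with components in $V_M$. Throughout, $M\ge2$ if $d=1$ and $M\ge1$ if $d\ge2$, and we write $\mu=M\sqrt d$.

The next lemma is a variant of a result of Agrachev and Sarychev (2022). Its proof, like all others, is in Appendix A.

**Lemma 1.** *Finite compositions of time-one maps of fields in $\mathcal F_M$ are dense in $\operatorname{Diff}_0(\mathbb T^d)$.*

## 3 Deep Koopman-layered model with real vector fields

Let $\mathbf L_f=P_NL_f|_{V_N}$. In the Fourier basis,
$$\mathbf L_f=\sum_{k=1}^dA^kD_k,$$
where $A^k$ is the multilevel Toeplitz matrix of the Fourier coefficients of the $k$th component of $f$, and $D_k=\operatorname{diag}(\mathrm i n_k)$. This is the generator of Hashimoto and Iwata with one Toeplitz factor, real fields and a cubic index set. The duration of the layer is absorbed into $f$.

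For a sequence $\mathbf f=(f_1,\dots,f_J)$ with time-one maps $g_1,\dots,g_J$, define the model, the flow and the true Koopman operator by
$$U_N(\mathbf f)=e^{\mathbf L_{f_1}}\cdots e^{\mathbf L_{f_J}},\qquad g_{\mathbf f}=g_J\circ\cdots\circ g_1,\qquad K(\mathbf f)=K_{g_{\mathbf f}}.$$
The sequence $\mathbf f^{-1}=(-f_J,\dots,-f_1)$ inverts all three. The *effective depth* is
$$T(\mathbf f)=\sum_{j=1}^J\operatorname{Lip}(f_j).$$
Since $\operatorname{Re}\langle u,L_fu\rangle=-\frac12\int|u|^2\operatorname{div}f$, both $U_N(\mathbf f)$ and $K(\mathbf f)$ have norm at most $e^{dT(\mathbf f)/2}$. Both are unitary if the fields are divergence-free.

**Remark 2.** Call a layer with $\operatorname{Lip}(f)\le1$ a *unit layer*. A model with $J$ unit layers has $T\le J$. Conversely, splitting each field into equal parts rewrites any model with $J$ layers using at most $T+J$ unit layers.

## 4 Fidelity below the threshold

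For $N\ge3$, let
$$T_N=2\log\frac{N}{9d\mu\log N}=2\log N-2\log\log N-O(1).$$

**Theorem 3.** *Let $\mathbf f$ be a sequence in $\mathcal F_M$, $T=T(\mathbf f)$, and $N\ge\max(m,M,3)$. For $v,w\in V_m$ of norm one,*
$$|\langle w,(U_N(\mathbf f)-K(\mathbf f))v\rangle|\le CNTe^{3dT}\exp\big(-Ne^{-T/2}/\mu\big),\tag{1}$$
$$\|(U_N(\mathbf f)-K(\mathbf f))v\|\le CNTe^{3dT}\exp\big(-Ne^{-T}/(2\mu)\big),\tag{2}$$
*where $C$ depends only on $d$ and $m$. In particular, the left side of (1) is $O(1/N)$ uniformly over $T\le T_N$.*

Thus a model of effective depth at most $T_N$ can fit a map only by learning it.

**Corollary 4.** *Let $g:\mathbb T^d\to\mathbb T^d$ be measurable and $v(x)=e^{\mathrm ix_k}$. If sequences $\mathbf f_N$ in $\mathcal F_M$ satisfy $T(\mathbf f_N)\le T_N$ and $\|U_N(\mathbf f_N)v-v\circ g\|\le\epsilon$, then*
$$\limsup_{N\to\infty}\|v\circ g_{\mathbf f_N}-v\circ g\|^2\le2\epsilon.$$

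The factor $2$ in $T_N$ has the same origin as in Bonechi and De Bièvre (2000). A signal needs depth $\log N$ to reach the cutoff, and the resulting error needs the same depth to return to low frequencies. We quantify both journeys with an analytic norm of shrinking radius, a standard device (Levermore and Oliver, 1997).

**Lemma 5.** *Let $f(t)\in\mathcal F_M$ be piecewise constant and $\tau(t)=\int_0^t\operatorname{Lip}(f(s))\,ds$. Let $u$ solve $u'=L_fu$, $u'=\mathbf L_fu$, or $u'=L_f^*u$, with $u(0)\in V_m$ and $m\le N$. For every integer $R\ge0$,*
$$\|(I-P_R)u(t)\|\le2^me^{3d\tau(t)}\exp\big(-Re^{-\tau(t)}/(2\mu)\big)\|u(0)\|.$$

## 5 Universality above the threshold

Every $U_N(\mathbf f)$ is real and fixes constants. Our main theorem shows that no other constraint survives one round trip to the cutoff.

**Theorem 6.** *Let $W:V_m\to L^2$ be a real linear operator with $W1=1$. Let $\mathcal O\subset\operatorname{Diff}_0(\mathbb T^d)$ be nonempty and open, and let $\epsilon>0$. There are $C$ and $J$ such that, for every sufficiently large $N$, some $\mathbf f\in(\mathcal F_M)^J$ satisfies*
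$$T(\mathbf f)\le2\log N+C,\qquad g_{\mathbf f}\in\mathcal O,\qquad\|(U_N(\mathbf f)-W)v\|\le\epsilon\|v\|\quad(v\in V_m).$$

Theorems 3 and 6 determine the number of layers needed to reach a target function.

**Corollary 7.** *Let $d\ge2$, let $v$ be a nonconstant real trigonometric polynomial, and let $h\in L^2$ be real. Let $\delta$ be the $L^2$ distance from $h$ to the functions with values in $[\min v,\max v]$. Let $J^*(N)$ be the least number of unit layers from $\mathcal F_M$ for which $\|U_N(\mathbf f)v-h\|\le\epsilon$. As $N\to\infty$:*

1. *If $\epsilon>\delta$, then $J^*(N)=O(1)$.*
2. *If $0<\epsilon<\delta$, then $2\log N-2\log\log N-O(1)\le J^*(N)\le2\log N+O(1)$.*

**Remark 8.** Taking $W=K_g|_{V_m}$ shows that Corollary 4 fails completely at depth $2\log N+O(1)$. The model can reproduce a system $g$ to any accuracy while its fields generate an unrelated flow. The constant $2$ does not depend on the dimension, the target or the accuracy. Since Theorem 3 is uniform in $M$, the threshold is still $(2+o(1))\log N$ when $M=N^{o(1)}$.

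The proof of Theorem 6 uses the cutoff as a mirror. Let
$$Z=\sin x_1\,\partial_1,\qquad Z_N=P_NZ|_{V_N},\qquad\nu=N+1,\qquad y=2\tan(x_1/2).$$
The flow of $Z$ is $y\mapsto e^ty$, and $\operatorname{Lip}(Z)=1$. Let $\theta(\xi)=\xi$ for $|\xi|\le1$ and $\theta(\xi)=1/\xi$ otherwise. We call a function $\sigma$ *admissible* if
$$\sigma(\xi)=\exp\Big(\mathrm i\sum_{k=1}^pa_k\theta(e^{s_k}\xi)\Big),\qquad a_k,s_k\in\mathbb R,\qquad\sum_{k=1}^pa_ke^{s_k}=0.$$
Given these numbers, let $\mathbf e_N$ be the sequence of $3p+2$ fields displayed in
$$U_N(\mathbf e_N)=e^{-(\log\nu)Z_N}\Big[\prod_{k=1}^pe^{-s_kZ_N}e^{(a_k/\nu)\partial_1}e^{s_kZ_N}\Big]e^{(\log\nu)Z_N}.\tag{3}$$
Its effective depth is $2\log\nu+2\sum_k|s_k|$.

Write $x=(x_1,x')$. For $u\in C^\infty(\mathbb T^d)$, the function $u-u(\pi,x')$ is $O(1/|y|)$ as $|y|\to\infty$. For any bounded measurable $\sigma$ we can therefore define
$$B_\sigma u=u(\pi,x')+\sigma(D_y)\big[u-u(\pi,x')\big].$$
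Since $dx_1\le dy$, we have $\|B_\sigma u\|\le C\|u\|_{C^1}$.

**Proposition 9.** *If $\sigma$ is admissible, then $g_{\mathbf e_N}\to\mathrm{id}$ in $C^\infty$, whereas $U_N(\mathbf e_N)P_Nu\to B_\sigma u$ in $L^2$ for every $u\in C^\infty(\mathbb T^d)$.*

The reflected wave in the proof is the sawtooth wave familiar from centered difference schemes (Trefethen, 1982), here on the lattice of frequencies.

The limit $B_\sigma$ is only a convolution. However, a Toeplitz matrix restricted to indices with distinct differences has unconstrained off-diagonal entries, and a similar statement holds for $B_\sigma$. Let $\Sigma$ be the set of measurable $\sigma$ with $|\sigma|=1$, $\sigma(-\xi)=\overline{\sigma(\xi)}$, and $\sigma=1$ outside a bounded set. For $\sigma\in\Sigma$, the operator $C_\sigma=\sigma(D)-I$ is bounded from $L^2(\mathbb R)$ to the bounded continuous functions.

**Lemma 10.** *Let $y_j=2^j$ for $0\le j\le r$. The matrices*
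$$\big[(C_\sigma1_{(y_{i-1},y_i)})(y_j)\big]_{0\le j\le r,\ 1\le i\le r},\qquad\sigma\in\Sigma,$$
*are dense in $\mathbb R^{(r+1)\times r}$.*

A change of variables writes samples of $v$ on these intervals and reads the output at the points $y_j$. This gives the last ingredient of Theorem 6.

**Lemma 11.** *For $W$ and $\epsilon$ as in Theorem 6, there are an admissible $\sigma$ and $\varphi\in\operatorname{Diff}_0(\mathbb T^d)$ such that $K_\varphi^{-1}B_\sigma K_\varphi-W$ has norm less than $\epsilon$ on $V_m$.*

## 6 Measure-preserving layers

Hashimoto and Iwata regularize the norms of the layers and inspect whether their eigenvalues lie on the unit circle. Even unitarity of every layer does not keep the model close to a Koopman operator. In this section, $d\ge2$ and the fields are smooth, real and divergence-free, with no restriction on bandwidth.

**Theorem 12.**

*(a) For $m\le N$ and $v,w\in V_m$ of norm one,*
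$$|\langle w,(U_N(\mathbf f)-K(\mathbf f))v\rangle|\le Ce^{T(\mathbf f)/2}/N,$$
*where $C$ depends only on $d$ and $m$.*

*(b) Let $W:V_m\to L^2$ be a real linear isometry with $W1=1$, and let $\epsilon>0$. There is $C$ such that, for every sufficiently large $N$, some model with at most $C\log N$ unit layers satisfies $\|(U_N(\mathbf f)-W)v\|\le\epsilon\|v\|$ on $V_m$.*

**Remark 13.** Suppose that $W$ does not preserve nonnegativity, as for $W=2P_0-I$ with $m\ge1$. Then $\langle w,Wv\rangle<0$ for some nonnegative trigonometric polynomials $v,w$, whereas $\langle w,K(\mathbf f)v\rangle\ge0$. For small $\epsilon$, part (a) forces at least $2\log N-O(1)$ unit layers. Hence the order in (b) is optimal.

We first prove exact universality at a fixed cutoff. A generation result for a different family of Galerkin matrices is due to Bedrossian and Punshon-Smith (2024).

**Proposition 14.** *For $N\ge2$, the operators $U_N(\mathbf f)$ are exactly the real unitary operators on $V_N$ that fix constants and have determinant one.*

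Rescaling a field to $\lambda^{-1}f(\lambda x)$ preserves its Lipschitz constant. Hence Proposition 14 can be applied near a large cutoff at bounded cost, once the observable has been copied to a fine scale. The copying adapts the Peano snake of Alberti et al. (2019).

**Lemma 15.** *Fix a grid partition of $\mathbb T^d$ into congruent cubes and $\epsilon>0$. There are $C$ and sequences $\mathbf x_n$ of at most $C(n+1)$ fields, each with $\operatorname{Lip}\le1$, such that*
$$\|U_N(\mathbf x_n)P_Np-p(5^n\cdot)\|\le\big(\epsilon+C(5^n/N)^{1/2}\big)\|p\|$$
*for all $n\ge0$, $N\ge1$, and all $p$ that are constant on each cube.*

## 7 Conclusion and limitation

For real band-limited layers, fidelity and universality are separated by the depth $2\log N$. Bounding the sum of the Lipschitz constants by $T_N$ keeps the learned fields meaningful, whereas unitarity of the layers does not by itself do so.

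Our results are asymptotic in $N$ and concern the sharp cubic cutoff. We have not estimated how the additive constant in Theorem 6 depends on the target, and we do not know whether the $\log\log N$ gap is necessary. For divergence-free layers, the leading constant and the case of fixed bandwidth remain open. We make no claim about which parameters gradient training selects.

# Appendix

## A Proofs

### A.1 Proofs for Sections 2 and 4

**Proof of Lemma 1.** If finitely many smooth fields on a closed manifold generate a $C^\infty$-dense Lie algebra, then their flows generate a dense subgroup of $\operatorname{Diff}_0$. This is classical; see Agrachev and Kazandjian (2026, Theorem 1). It therefore suffices to obtain all fields $q_n\zeta$, $\zeta\in\mathbb C^d$, in the complexified Lie algebra. We have
$$[q_a\zeta,q_b\eta]=\mathrm iq_{a+b}\big((b\cdot\zeta)\eta-(a\cdot\eta)\zeta\big).$$
For $d=1$, take $a=\pm1$ and $b=\pm k$ with $k\ge2$.

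Let $d\ge2$. If $a,b$ are linearly independent, these brackets give all directions in $a^\perp+b^\perp=\mathbb C^d$ at frequency $a+b$. We use induction on $k=|n|_1\ge2$, with $e_i$ the standard unit vectors. If $n$ is not on a coordinate axis, take $a=\operatorname{sgn}(n_i)e_i$ with $n_i\ne0$, and $b=n-a$. Then, for $n=\pm ke_i$, take $a=\pm e_i-e_j$ and $b=\pm(k-1)e_i+e_j$ with $j\ne i$. $\square$

**Proof of Lemma 5.** Put $\ell=\operatorname{Lip}(f(t))$ and $E_k=\|\nabla^ku\|$, where $\nabla^k$ is the full tensor of $k$th derivatives with its Euclidean norm. Bernstein's inequality gives, for $\zeta\in\mathbb C^d$,
$$|\nabla^j(f\cdot\zeta)|\le\ell\mu^{j-1}|\zeta|\quad(j\ge1),\qquad|\nabla^j\operatorname{div}f|\le d\ell\mu^j\quad(j\ge0).$$
The projection $P_N$ commutes with derivatives, so it disappears from the energy identities. Also, $L_f^*=-L_f-\operatorname{div}f$. Apply the Leibniz rule and integrate the term $f\cdot\nabla\nabla^ku$ by parts. For all three equations and almost every $t$, we obtain
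$$E_k'\le\ell\Big[\frac d2E_k+\sum_{j=1}^k\binom kj\mu^{j-1}E_{k-j+1}+d\sum_{j=0}^k\binom kj\mu^jE_{k-j}\Big].$$
Hence the finite sum $\Phi(t,\rho)=\sum_{k\le k_0}E_k\rho^k/k!$ satisfies
$$\partial_t\Phi\le\ell\Big[\Big(\frac d2+de^{\mu\rho}\Big)\Phi+\frac{e^{\mu\rho}-1}{\mu}\partial_\rho\Phi\Big].$$

Define $\rho(t)$ by $1-e^{-\mu\rho}=e^{-\tau}/2$. Then $\rho'=-\ell(e^{\mu\rho}-1)/\mu$, $e^{\mu\rho}\le2$, and $\rho\ge e^{-\tau}/(2\mu)$. Since $E_k(0)\le(m\sqrt d)^k\|u(0)\|$, it follows that
$$\Phi(t,\rho(t))\le e^{3d\tau}2^m\|u(0)\|.$$
Finally, use $E_k\ge R^k\|(I-P_R)u\|$ and let $k_0\to\infty$. $\square$

**Proof of Theorem 3.** Let $f(t)=f_{J+1-j}$ on $(j-1,j)$ and $\ell(t)=\operatorname{Lip}(f(t))$. Solve $u'=\mathbf L_fu$ with $u(0)=v$. If $K_{t,J}$ is the exact propagator from time $t$ to time $J$, Duhamel's formula gives
$$(K(\mathbf f)-U_N(\mathbf f))v=\int_0^JK_{t,J}r(t)\,dt,\qquad r=(I-P_N)L_fu.$$
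Constant fields preserve $V_N$, and $L_fV_{N-M}\subset V_N$. Thus
$$r=(I-P_N)\big[(f-f|_{x=0})\cdot\nabla(I-P_{N-M})u\big].$$
By Lemma 5,
$$\|r\|\le\pi d\ell N\|(I-P_{N-M})u\|\le C\ell Ne^{3d\tau}\exp\big(-Ne^{-\tau}/(2\mu)\big).$$
Since $\|K_{t,J}\|\le e^{d(T-\tau)/2}$ and $\int_0^J\ell\,dt=T$, this proves (2).

For (1), write $\langle w,K_{t,J}r\rangle=\langle(I-P_N)K_{t,J}^*w,r\rangle$. Apply Lemma 5 to the adjoint evolution, which has effective depth $T-\tau$, and use
$$e^{-\tau}+e^{-(T-\tau)}\ge2e^{-T/2}.$$
For $T\le T_N$, the right side of (1) is at most $CN^{2+6d-9d}\le C/N$. $\square$

**Proof of Corollary 4.** Put $h=v\circ g$, $u_N=U_N(\mathbf f_N)v$, and $h_N=v\circ g_{\mathbf f_N}$. The sequence $u_N-h_N$ is bounded in $L^2$, so it tends weakly to zero by (1). Since $|h|=|h_N|=1$,
$$\|h-h_N\|^2=2\operatorname{Re}\langle h,h-h_N\rangle=2\operatorname{Re}\langle h,h-u_N\rangle+o(1)\le2\epsilon+o(1).\qquad\square$$

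### A.2 Proofs for Section 5

Fix $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^d$. Define $\chi_Nq_n=\chi(n/N)q_n$. If $u'=L_fu$, then
$$(\chi_Nu)'=\mathbf L_f\chi_Nu+P_N[\chi_N,L_f]u.\tag{4}$$

**Proof of Proposition 9.**

*Step 1: the flow.* Put $\lambda_k=\nu e^{s_k}$ and $\beta_k=\tan(a_k/2\nu)$. In the coordinate $y$, the flow $g_{\mathbf e_N}$ is the composition of the Möbius maps
$$y\mapsto\frac{y+2\lambda_k\beta_k}{1-\beta_ky/(2\lambda_k)}.$$
They converge in $PSL_2(\mathbb R)$, hence smoothly on the circle, to $y\mapsto y+a_ke^{s_k}$. These translations compose to the identity.

In Steps 2–4 we take $d=1$. We have $\|e^{tZ_N}\|\le e^{|t|/2}$ and, on Fourier coefficients,
$$(Zu)_n=\tfrac12\big[(n-1)u_{n-1}-(n+1)u_{n+1}\big].\tag{5}$$

*Step 2: reflection at the cutoff.* For $G\in C_c(\mathbb R\setminus\{0\})$, put $G_s(\xi)=e^{-s}G(e^{-s}\xi)$ and $G^\sharp(\xi)=\xi^{-2}G(1/\xi)$, both extended by zero at the origin. Define $\Gamma_NG\in V_N$ by
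$$(\Gamma_NG)_n=\nu^{-1/2}\big[G(n/\nu)-(-1)^{\nu-n}G^\sharp(n/\nu)\big],\qquad|n|\le N.\tag{6}$$
If the support of $G$ lies in a fixed compact subset of $\mathbb R\setminus\{0\}$, then $\|\Gamma_NG\|\le C\|G\|_\infty$. We claim that
$$e^{sZ_N}\Gamma_NG=\Gamma_NG_s+o(1),\qquad e^{(a/\nu)\partial_1}\Gamma_NG=\Gamma_N(e^{\mathrm ia\theta}G).\tag{7}$$
The second identity holds because $\theta(n/\nu)=\theta(\nu/n)=n/\nu$.

For the first, uniform approximation allows us to assume that $G$ is smooth. We have $\partial_sG_s=-\partial_\xi(\xi G_s)$ and $(G_s)^\sharp=(G^\sharp)_{-s}$. By Taylor's formula, (5) maps a sequence $F(n/\nu)$ with $F\in C_c^\infty$ to $-(\xi F)'(n/\nu)+O(\nu^{-2})$. Multiplication by $(-1)^n$ anticommutes with (5). Moreover, the right side of (6) vanishes at $n=\pm\nu$ for every $G$, so the truncation does not alter (5) for $|n|\le N$. Therefore
$$\|\partial_s\Gamma_NG_s-Z_N\Gamma_NG_s\|=O(\nu^{-2})$$
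locally uniformly in $s$. Duhamel's formula gives (7).

Let $M_N$ be the product in square brackets in (3). It is bounded uniformly in $N$, and (7) gives
$$M_N\Gamma_NG=\Gamma_N(\sigma G)+o(1).\tag{8}$$

*Step 3: the way to the cutoff.* Put $A_N=\nu^{1/2}e^{(\log\nu)Z_N}$. Then $\|A_N\|\le\nu$, $\|A_N^{-1}\|\le1$, and $U_N(\mathbf e_N)=A_N^{-1}M_NA_N$. Let $u\in C^\infty(\mathbb T)$ with $u(\pi)=0$, and write $u=h\circ y$. Then $|h(y)|\le C/(1+|y|)$ and $h\in H^1(\mathbb R)$. We claim that, for $s\ge0$ and $G\in C_c^\infty(\mathbb R\setminus\{0\})$ supported in $[-e^s/4,e^s/4]$,
$$\limsup_{N\to\infty}\|A_NP_Nu-\Gamma_NG\|\le C_ue^{-s}+e^s\|\hat h-G\|_{L^2(\mathbb R)}.\tag{9}$$

Let $u(t)=e^{tZ}u$. Integration by parts gives
$$\tfrac d{dt}\|\partial_xu\|\le\tfrac12\|\partial_xu\|,\qquad\tfrac d{dt}\|\partial_x^2u\|\le\tfrac32\|\partial_x^2u\|+\|\partial_xu\|.$$
Thus $\|\partial_x^2u(t)\|\le C_ue^{3t/2}$. By (5), $[\chi_N,Z]$ is tridiagonal with uniformly bounded entries, and it annihilates the modes with $|n|<N/2-1$. Hence $\|[\chi_N,Z]u(t)\|\le C_uN^{-2}e^{3t/2}$ for $N\ge4$. With $t_1=\log\nu-s$, equation (4) yields
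$$\|A_N\chi_Nu-\nu^{1/2}e^{sZ_N}\chi_Nu(t_1)\|\le C_u\nu^{1/2}\int_0^{t_1}e^{(\log\nu-t)/2}N^{-2}e^{3t/2}dt\le C_ue^{-s}.\tag{10}$$
Also, $A_N(P_N-\chi_N)u\to0$, because $u$ is smooth.

By the support condition, the reflected term of $\Gamma_NG_{-s}$ vanishes, and $\chi_N$ fixes $\Gamma_NG_{-s}$. Poisson summation gives
$$\nu^{-1/2}\Gamma_NG_{-s}(x)=\sum_{l\in\mathbb Z}\check G\big(e^{t_1}(x+2\pi l)\big).$$
On $[-\pi,\pi]$, the terms with $l\ne0$ sum to $O(N^{-k})$ for every $k$. In the variable $z=e^{t_1}x$, the function $u(t_1)$ equals $h(2e^{t_1}\tan(e^{-t_1}z/2))$. This tends to $h(z)$ and is bounded by $C/(1+|z|)$. Dominated convergence and Plancherel's theorem give
$$\|\nu^{1/2}u(t_1)-\Gamma_NG_{-s}\|\to e^{s/2}\|\hat h-G\|_{L^2(\mathbb R)}.$$
Apply $e^{sZ_N}\chi_N$, which has norm at most $e^{s/2}$. Together with (7) and (10), this proves (9).

*Step 4: the way back.* For $G\in C_c^\infty(\mathbb R\setminus\{0\})$, the function $\check G\circ y$ is smooth on $\mathbb T$ and vanishes at $\pi$. Apply (9) to it and let $s\to\infty$. Since $\|A_N^{-1}\|\le1$, we obtain
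$$A_N^{-1}\Gamma_NG\to\check G\circ y.\tag{11}$$
This extends to $G\in C_c(\mathbb R\setminus\{0\})$ by uniform approximation, since $\|\check G\circ y\|\le\|G\|_{L^2(\mathbb R)}$.

Now let $u=h\circ y$ be as in Step 3, and let $\eta>0$. Since $h\in H^1$, we have $e^s\|\hat h1_{|\xi|>e^s/4}\|_{L^2}\to0$ as $s\to\infty$. We can thus choose $s$, and then $G$, so that the right side of (9) is less than $\eta$. By (8) and (11),
$$\limsup_{N\to\infty}\|U_N(\mathbf e_N)P_Nu-(\sigma(D)h)\circ y\|\le\big(1+\sup_N\|M_N\|\big)\eta.$$
Constants are fixed by the model, so the proposition holds for $d=1$.

*Step 5: higher dimensions.* By the uniform boundedness principle on $C^\infty(\mathbb T)$, the one-dimensional operators satisfy $\|U_N(\mathbf e_N)P_Nu\|\le C\|u\|_{C^k}$ for some $k$, uniformly in $N$. For general $d$, the operator (3) acts on $x_1$ only. Expand $u$ in a Fourier series in $x'$ and apply dominated convergence to that series. $\square$

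**Proof of Lemma 10.** First relax $|\sigma|=1$ to $|\sigma|\le1$. The attainable matrices then form a convex set. If this set is not the whole space, some nonzero linear functional, with real coefficients $\lambda_{ji}$, is bounded above on it. Its value at $\sigma$ is $\int(\sigma-1)\Psi\,d\xi$, where
$$\Psi(\xi)=\frac1{2\pi\mathrm i\xi}\sum_{j,i=0}^rc_{ji}e^{\mathrm i\xi(y_j-y_i)},\qquad c_{ji}=\lambda_{j,i+1}-\lambda_{ji},\qquad\lambda_{j0}=\lambda_{j,r+1}=0.$$
The matrix $c$ is nonzero and has zero row sums, so it has a nonzero off-diagonal entry. The integers $2^j-2^i$ with $i\ne j$ are distinct and nonzero. Hence $\xi\Psi(\xi)$ is a nonzero periodic function, and $\int_{-R}^R|\Psi|\to\infty$. On the other hand, $\int_{-R}^R\Psi$ is a fixed combination of sine integrals and stays bounded.

Take $\sigma=\overline\Psi/|\Psi|$ on $[-R,R]$ and $\sigma=1$ elsewhere. This choice has the required symmetry, and the functional tends to infinity with $R$, a contradiction. Thus every matrix is attained in the relaxed class.

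A relaxed $\sigma$ equal to $1$ outside $[-R,R]$ can be written on $(0,R]$ as $(\sigma_++\sigma_-)/2$, with $\sigma_\pm$ measurable and of modulus one. Use $\sigma_+$ and $\sigma_-$ on alternate intervals of length $R/k$, and extend by symmetry and by $1$. The resulting elements of $\Sigma$ converge weak-$*$ to $\sigma$ on $[-R,R]$ as $k\to\infty$, so their matrices converge. $\square$

We use the following consequence of the isotopy extension theorem.

**(Boxes)** *For $d\ge2$, any ordered finite family of disjoint closed axis-parallel boxes in $\mathbb T^d$ can be mapped onto any other such family of the same cardinality by an element of $\operatorname{Diff}_0(\mathbb T^d)$.*

Indeed, one shrinks the boxes, moves them without collisions, and expands them.

**Proof of Lemma 11.** Let $\mathcal A$ be the closure of the operators $K_\varphi^{-1}B_\sigma K_\varphi$, with $\sigma$ admissible and $\varphi\in\operatorname{Diff}_0(\mathbb T^d)$, under pointwise convergence of linear maps $C^\infty\to L^2$. It is invariant under conjugation by each $K_\varphi$. Since $V_m$ is finite-dimensional, it suffices to approximate $W$ by restrictions of elements of $\mathcal A$.

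*Step 1: $B_\sigma\in\mathcal A$ for $\sigma\in\Sigma$.* For $\xi>0$, we have $\theta(e^s\xi)=e^{-|s+\log\xi|}$. The translates of $e^{-|\cdot|}$ span a dense subspace of $L^2(\mathbb R)$, since its Fourier transform has no zeros. Thus every bounded odd measurable phase is an almost everywhere limit of sums $\sum_k a_k\theta(e^{s_k}\xi)$. If $c=\sum_k a_ke^{s_k}\ne0$, add the term $-ce^{-s}\theta(e^s\xi)$. This restores admissibility, and the added term tends to zero uniformly as $s\to\infty$. Dominated convergence proves the claim.

*Step 2: sampling operators.* Let $t_j=-\pi+2\pi j/(r+1)$ for $0\le j\le r+1$, and let $I_j=(t_j,t_{j+1})$. For $b\in\mathbb R^{(r+1)\times r}$, define
$$S_bu(x_1,x')=\sum_{i=1}^rb_{ji}\big(u(t_i,x')-u(t_0,x')\big)\qquad(x_1\in I_j).$$
We show that $I+S_b\in\mathcal A$. By Lemma 10, we may assume that $b$ is the matrix of some $\sigma\in\Sigma$.

Let $z_j=2\arctan(y_j/2)$. Let $\alpha$ be the nondecreasing step function on $[-\pi,\pi]$ that jumps from $t_j$ to $t_{j+1}$ at $z_j$, for $0\le j\le r$. Let $\tilde\alpha_k$ be its mollification at scale $1/k$, constant near the endpoints, and put
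$$\alpha_k=(1-1/k)\tilde\alpha_k+\mathrm{id}/k.$$
For large $k$, this is an orientation-preserving circle diffeomorphism fixing $\pi$. We have $\alpha_k\to\alpha$ almost everywhere and $\alpha_k^{-1}\to z_j$ on $I_j$. Moreover, $\operatorname{dist}(\alpha_k(x_1),\pi)\le C\operatorname{dist}(x_1,\pi)$ uniformly in $k$.

Regard $h_k=u(\alpha_k(x_1),x')-u(\pi,x')$ as a function of $y$. It is bounded by $C\|u\|_{C^1}/(1+|y|)$. Hence, for each $x'$,
$$h_k\to\sum_{i=1}^r\big(u(t_i,x')-u(t_0,x')\big)1_{(y_{i-1},y_i)}\quad\text{in }L^2(\mathbb R).$$
Letting $\alpha_k$ act on $x_1$, we have
$$K_{\alpha_k}^{-1}B_\sigma K_{\alpha_k}u-u=(C_\sigma h_k)\big(y(\alpha_k^{-1}(x_1))\big).$$
Since $C_\sigma$ maps $L^2$ boundedly into the bounded continuous functions, the right side is uniformly bounded and tends to $S_bu$ almost everywhere. Thus $I+S_b\in\mathcal A$.

*Step 3: choice of the samples.* Divide $[-\pi,\pi)^d$ into $r+1=\kappa^d$ congruent cubes $Q_0,\dots,Q_r$, with lowest corners $p_0,\dots,p_r$. Let $\ell_j(v)$ be the mean of $Wv-v$ on $Q_j$. For large $\kappa>2m$,
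$$\Big\|Wv-v-\sum_j\ell_j(v)1_{Q_j}\Big\|\le\frac\epsilon2\|v\|\qquad(v\in V_m).$$
The values $v(p_i)$ determine $v\in V_m$, and $\ell_j(1)=0$. Since $W$ is real, there is a real matrix $b$ such that
$$\ell_j(v)=\sum_{i=1}^rb_{ji}\big(v(p_i)-v(p_0)\big).$$
For $d=1$, number the intervals so that $p_j=t_j$. Then $I+S_b$ is the required approximation.

For $d\ge2$, fix a closed box $Y\subset\mathbb T^{d-1}$ and pairwise disjoint closed arcs $I_j'\subset I_j$ and $I_j''\ni t_j$. Let $Q_j'$ be the closure of $Q_j$ shrunk about its center by the factor $1-\eta$. By (Boxes), some $\varphi\in\operatorname{Diff}_0(\mathbb T^d)$ maps each $I_j'\times Y$ onto $Q_j'$ and each $I_j''\times Y$ into the $\eta$-ball about $p_j$. Then $K_\varphi^{-1}S_bK_\varphi v$ equals $\ell_j(v)+O(\eta)\|v\|$ on $Q_j'$. It is $O(\|v\|)$ on the remaining set, which has measure $O(\eta)$. These constants depend only on $b$, $m$ and $d$. Taking $\eta$ small completes the proof. $\square$

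**Proof of Theorem 6.** By Lemma 1, choose a sequence $\mathbf a$ in $\mathcal F_M$ with $g_{\mathbf a}\in\mathcal O$. Lemma 11, applied to $K(\mathbf a)^{-1}W$, gives an admissible $\sigma$ and a diffeomorphism $\varphi$ such that
$$\|K(\mathbf a)K_\varphi^{-1}B_\sigma K_\varphi-W\|_{V_m\to L^2}<\epsilon.$$
The left side is continuous in $\varphi$. By Lemma 1 again, we may assume that $\varphi=g_{\mathbf b}$ for a sequence $\mathbf b$ in $\mathcal F_M$.

Let $\mathbf f$ be the concatenation $(\mathbf a,\mathbf b^{-1},\mathbf e_N,\mathbf b)$. Its length is independent of $N$, and $T(\mathbf f)=2\log N+O(1)$. Its flow $\varphi\circ g_{\mathbf e_N}\circ\varphi^{-1}\circ g_{\mathbf a}$ tends to $g_{\mathbf a}$, so it lies in $\mathcal O$ for large $N$.

Let $v\in V_m$. By (2), $U_N(\mathbf b)v-P_NK_\varphi v$ is exponentially small in $N$, while $\|U_N(\mathbf e_N)\|=O(N^d)$. Proposition 9 therefore gives
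$$U_N(\mathbf e_N)U_N(\mathbf b)v\to B_\sigma K_\varphi v.$$
The operators $U_N(\mathbf a,\mathbf b^{-1})P_N$ are uniformly bounded and, by (2), converge strongly to $K(\mathbf a)K_\varphi^{-1}$. Thus $U_N(\mathbf f)\to K(\mathbf a)K_\varphi^{-1}B_\sigma K_\varphi$ on $V_m$. $\square$

**Proof of Corollary 7.** Let $h^\flat$ be $h$ clipped to $[\min v,\max v]$, so that $\delta=\|h-h^\flat\|$.

Suppose $\epsilon>\delta$. Approximate $h^\flat$ by its means on a fine grid of cubes. By (Boxes), map the slightly shrunk cubes into small disjoint boxes on which $v$ is close to the corresponding means. This gives $\varphi$ with $\|v\circ\varphi-h\|<\epsilon$. Lemma 1, (2) and Remark 2 give $J^*(N)=O(1)$.

Suppose $\epsilon<\delta$. Theorem 6 with $W1=1$ and $Wv=h$, together with Remark 2, gives the upper bound. For the lower bound, every function $k$ with values in $[\min v,\max v]$ satisfies
$$\langle(h-h^\flat)/\delta,\ h-k\rangle\ge\delta.$$
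These functions are uniformly bounded. Hence some real trigonometric polynomial $w$ of norm one satisfies $\langle w,h-k\rangle\ge(\delta+\epsilon)/2$ for all of them. Take $k=K(\mathbf f)v$. If $T(\mathbf f)\le T_N$, then (1) gives
$$\|h-U_N(\mathbf f)v\|\ge(\delta+\epsilon)/2-O(1/N)>\epsilon$$
for large $N$. Thus $J^*(N)>T_N$. $\square$

### A.3 Proofs for Section 6

**Proof of Proposition 14.** The generators are real and skew-adjoint, and they annihilate constants. Let $\mathfrak g$ be the complex Lie algebra they generate on the mean-zero part of $V_N$. One-parameter subgroups generate a connected Lie group whenever their generators generate its Lie algebra (Jurdjevic and Sussmann, 1972). It therefore suffices to show that $\mathfrak g$ is the full orthogonal algebra of the bilinear form $(u,w)=\int uw$.

All indices below are nonzero and lie in the box $|n|_\infty\le N$. Define $(q_a\wedge q_b)u=(q_b,u)q_a-(q_a,u)q_b$. For $X\in\mathfrak g$,
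$$[X,q_a\wedge q_b]=Xq_a\wedge q_b+q_a\wedge Xq_b.$$
For $k\in\mathbb Z^d$ and $\zeta\cdot k=0$, the algebra contains the operator $X_{k,\zeta}:q_l\mapsto(\zeta\cdot l)P_Nq_{l+k}$.

Let $c=(N,\dots,N)$ and $\mathcal S=\{b:q_c\wedge q_b\in\mathfrak g\}$. For $b=c-e_i$ and $k=b+c$, only $l=-b$ and $l=-c$ stay in the box under the shift by $k$. Hence $X_{k,\zeta}=(\zeta\cdot c)\,q_c\wedge q_b$. Since $k$ is not parallel to $c$, we obtain $c-e_i\in\mathcal S$.

Suppose that $b\in\mathcal S$, that $b'$ is not parallel to $b$, and that $b_j'>b_j$ for some $j$. Put $k=b'-b$, and choose $\zeta\perp k$ with $\zeta\cdot b\ne0$. Then $X_{k,\zeta}q_c=0$, so the bracket formula gives $b'\in\mathcal S$.

For $i\ne j$, this rule leads from $c-e_i$ to $N(e_i-e_j)$, and from $N(e_j-e_i)$ to $-Ne_j$. Any $b'\ne-c$ has $b_j'>-N$ for some $j$, and it cannot be parallel to both $N(e_i-e_j)$ and $-Ne_j$. Thus $\mathcal S$ contains all $b'\ne-c$.

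By complex conjugation, $q_{-c}\wedge q_b\in\mathfrak g$ for $b\ne c$. Finally, for $a,b\notin\{\pm c\}$ with $a\ne-b$,
$$[q_c\wedge q_a,\ q_{-c}\wedge q_b]=-q_a\wedge q_b.$$
Hence $\mathfrak g$ contains all $q_a\wedge q_b$ with $a\ne\pm b$. These are the root vectors of the orthogonal algebra, and they generate it. $\square$

The remaining proofs use a form of the commutator estimate of DiPerna and Lions (1989). Write $\chi_Nu(x)=\int_{\mathbb R^d}\psi(z)u(x-z/N)\,dz$, where $\psi$ is a Schwartz function of integral one. Put
$$\omega_N(u)=\int_{\mathbb R^d}\big(|\psi(z)|+|z||\nabla\psi(z)|\big)\|u(\cdot-z/N)-u\|\,dz.$$
Then $\|u-P_Nu\|\le\|u-\chi_Nu\|\le\omega_N(u)$.

**Lemma 16.** *Let $\mathbf f$ be divergence-free, and define $f(t)$ as in the proof of Theorem 3. If $u'=L_fu$ with $u(0)\in L^2$, then*
$$\|U_N(\mathbf f)P_Nu(0)-u(J)\|\le\omega_N(u(0))+\omega_N(u(J))+d\int_0^J\operatorname{Lip}(f(t))\,\omega_N(u(t))\,dt.$$

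**Proof.** By density, we may assume that $u(0)$ is smooth. Integration by parts gives
$$[\chi_N,L_f]u(x)=N\int\operatorname{div}_z\big[\psi(z)(f(x-z/N)-f(x))\big]\big(u(x-z/N)-u(x)\big)\,dz.$$
Its norm is at most $d\operatorname{Lip}(f)\,\omega_N(u)$. Now apply Duhamel's formula to (4) and use the unitarity of the layers. $\square$

**Proof of Lemma 15.** Let $Q$ be the number of cubes, and regard them as colors. We move colors by flows. The corresponding Koopman layers use the negatives of the fields. We need two standard facts.

(i) *Given two colorings of a $d$-dimensional cube in which each color has relative measure $1/Q$, finitely many flows of compactly supported divergence-free fields carry one to the other, up to a set of arbitrarily small measure.*

To see this, approximate the colors by unions of small cubes, and write the required permutation as a product of adjacent transpositions. Each transposition is realized, outside a small set, by a half-turn along centrally symmetric closed streamlines. See Brenier and Gangbo (2003).

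(ii) *Suppose that two systems of disjoint smooth arcs crossing a square agree near its boundary, with the same pairing of endpoints, and that corresponding regions have equal areas. Then finitely many flows of compactly supported divergence-free fields carry one system exactly to the other.*

Indeed, the smooth Schoenflies theorem gives a compactly supported diffeomorphism $\phi$ matching the arcs. Write $\phi^*(dx_1\wedge dx_2)-dx_1\wedge dx_2=d\beta$ with $\beta$ compactly supported. By the equality of areas, $\beta$ has zero integral on each arc. After subtracting a compactly supported exact form, it restricts to zero on the arcs. Moser's deformation is then tangent to the arcs and makes $\phi$ area-preserving. Every compactly supported area-preserving diffeomorphism of an open disc is a finite product of time-one maps of compactly supported autonomous Hamiltonian fields (Banyaga, 1978; see Brandenbursky and Kędra, 2013). This proves (ii).

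*Tiles.* On each side of the unit square, mark the same configuration of $Q-1$ points, symmetric about the midpoint and within distance $1/10$ of it. For each ordered pair of distinct sides, fix $Q-1$ disjoint smooth arcs joining their marked points. Choose the arcs straight and perpendicular to the sides near their ends, and so that all $Q$ regions have area $1/Q$. Color the regions $1,\dots,Q$ from left to right along the direction of travel. This defines twelve tiles.

For each tile there is a path through all cells of the $5\times5$ grid, visiting each cell once, from the middle cell of the entry side to the middle cell of the exit side. Up to symmetry, starting from the middle cell on the left, the two cases are
$$\uparrow^2\rightarrow\downarrow^3\leftarrow\downarrow\rightarrow^2\uparrow^4\rightarrow^2\downarrow\leftarrow\downarrow^3\rightarrow\uparrow^2\qquad\text{and}\qquad\uparrow^2\rightarrow\downarrow^3\leftarrow\downarrow\rightarrow^4\uparrow\leftarrow^2\uparrow^2\rightarrow\downarrow\rightarrow\uparrow^2\leftarrow^2.$$
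Place scaled tiles along this path. Their arcs join into $Q-1$ disjoint smooth arcs. The resulting regions are the $Q$ colors, each of area $1/Q$. The endpoints are the marked points, contracted toward the midpoints by the factor $1/5$. We call this coloring the *refinement* of the tile.

*Refining a tiling.* Consider any grid of tiles. Near the midpoint of each edge, use normal and tangential coordinates $(a,b)$. Take the Hamiltonian $(\log5)ab$, multiplied by a cutoff equal to one within distance $1/8$ and zero beyond $1/4$. Its flow preserves every cell, and near the marked points its time-one map is $(a,b)\mapsto(5a,b/5)$. After this flow, the arcs in each cell agree near the boundary with those of the refinement, and the areas are unchanged. Fact (ii) completes the refinement in all cells simultaneously.

There are finitely many tiles, and rescaling preserves Lipschitz constants. Hence one refinement takes a bounded number of unit layers at every scale. For $d>2$, extend these fields and colorings independently of the other coordinates.

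*The sequence $\mathbf x_n$.* In stage $0$, use (i) to carry the cube coloring approximately to a single tile. In stages $1,\dots,n$, refine. In stage $n+1$, use (i) inside every cube of side $2\pi5^{-n}$ to carry its tile approximately to a scaled copy of the original coloring. Each stage has a bounded number of unit layers.

Give each color the value that $p$ takes on it. Let $u_{-1}=p,\ u_0,\dots,u_n,\ u_{n+1}=p(5^n\cdot)$ be the functions given by the ideal colorings. Stage $k$ maps $u_{k-1}$ exactly to $u_k$ for $1\le k\le n$. We arrange that the first and last stages have errors at most $\epsilon\|p\|/2$.

The total variation of $u_{k-1}$ is at most $C5^k\|p\|$, and it grows by a bounded factor during stage $k$. The supremum norm stays below $C\|p\|$. Throughout that stage, the exact solution starting from $u_{k-1}$ therefore satisfies
$$\|u(\cdot-z)-u\|^2\le C5^k|z|\,\|p\|^2,\qquad\omega_N(u)\le C(5^k/N)^{1/2}\|p\|.$$
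The same bounds hold for $u_{n+1}$ with $k=n$. Apply Lemma 16 to each stage. The layers are unitary, so the errors add, and their sum is at most $(\epsilon+C(5^n/N)^{1/2})\|p\|$. $\square$

**Proof of Theorem 12.** (a) The exact solution starting from $v\in V_m$ satisfies $\|\nabla u(t)\|\le e^{\tau(t)}\|\nabla v\|$, and $\omega_N(u)\le C\|\nabla u\|/N$. Lemma 16 gives
$$\|(U_N(\mathbf f)-K(\mathbf f))v\|\le Ce^{T(\mathbf f)}\|v\|/N.\tag{12}$$
Splitting one layer if necessary, write $\mathbf f=(\mathbf f',\mathbf f'')$ with parts of equal effective depth. By unitarity,
$$\langle w,U_N(\mathbf f)v\rangle=\langle U_N((\mathbf f')^{-1})w,\ U_N(\mathbf f'')v\rangle,$$
and the same identity holds for $K$. Apply (12) to both factors.

(b) Choose a grid on which averaging changes every $u\in V_m\cup WV_m$ by at most $\epsilon\|u\|$. Let $\mathbf x_n$ be given by Lemma 15 for this grid, and put $\lambda=5^n$ and $X=U_N(\mathbf x_n)$. If $N_0$ is large and $N/\lambda\ge N_0$, then
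$$\|XP_Nu-u(\lambda\cdot)\|\le4\epsilon\|u\|\qquad(u\in V_m\cup WV_m).\tag{13}$$

The isometry $W$ fixes constants, so it maps mean-zero functions to mean-zero functions. Moreover, $P_{N'}W\to W$ as $N'\to\infty$. Take the isometric factor in the polar decomposition of $P_{N'}W$ and extend it to $V_{N'}$. After increasing $N_0$ beyond $\max(m,2)$, this gives, for every $N'\ge N_0$, a real unitary operator $O_{N'}$ on $V_{N'}$ that fixes constants, has determinant one, and satisfies
$$\|(O_{N'}-W)v\|\le\epsilon\|v\|\qquad(v\in V_m).$$
By Proposition 14, write $O_{N'}$ as a product of layers for each of the finitely many integers $N'\in[N_0,5N_0)$.

Given $N\ge N_0$, choose $n$ so that $N'=\lfloor N/\lambda\rfloor$ lies in this range. Replace each field $f$ in the product for $O_{N'}$ by $\lambda^{-1}f(\lambda x)$, and let $O$ be the resulting model on $V_N$. It uses a bounded number of unit layers. Since $P_N[u(\lambda\cdot)]=(P_{N'}u)(\lambda\cdot)$ for every $u$, we have exactly
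$$O[v(\lambda\cdot)]=(O_{N'}v)(\lambda\cdot).$$
Together with (13), this gives $\|OXv-XP_NWv\|\le9\epsilon\|v\|$. Hence
$$\|X^{-1}OXv-Wv\|\le10\epsilon\|v\|$$
for large $N$. The model $X^{-1}OX$ has $O(n+1)=O(\log N)$ unit layers. Replacing $\epsilon$ by $\epsilon/10$ completes the proof. $\square$
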